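\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\srp}{\textsf{SRP}}
\newcommand{\pathucb}{\textsf{PathUCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Counting in Expectation: A Short Proof of the Path-Level\\
Regret Bound for Stochastic Reset Pathfinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the path-level regret bound of Sharon and Zhang
for \pathucb{} in \emph{Stochastic Reset Pathfinding} (\srp{}). The
original argument shows that, after a warm-up phase, every edge of every
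path has been observed often enough with high probability. We show that
observation counts need not be concentrated at all. One second-moment
estimate bounds the overestimation that an edge accumulates over any
random set of its observations. It yields an inequality of the form
$\Delta m \le c\sqrt{m}$ for the expected number $m$ of optimistic
selections of a path with gap $\Delta$, and solving for $m$ proves the
theorem. The only tail bound used is the usual one for optimism. The
result is slightly stronger than the original: the leading constant is
smaller, and the warm-up term and the path-count remainder disappear.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that routes through an unreliable network learns about a link
only when its traffic gets that far. If a failure ends the attempt,
links near the destination are seen less often than links near the
source, and a regret analysis has to account for the imbalance.

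Sharon and Zhang~\cite{sz} study this situation under the name
\emph{Stochastic Reset Pathfinding} (\srp{}). Their main result
\cite[Theorem~5]{sz} charges each suboptimal path $\pi$ a regret of order
$C(\pi)^2\ln T/\Delta(\pi)$ under the algorithm \pathucb{}. Here
$\Delta(\pi)$ is the gap of $\pi$, and $C(\pi)$ is a complexity built from
the reliabilities of its prefixes and suffixes. Their proof looks for a
time after which all edges of $\pi$ are simultaneously well estimated,
which calls for a high-probability lower bound on each observation count.
We instead sum the estimation errors over time and take expectations.
The edges can then be handled one at a time, by linearity. This note
provides:
\begin{itemize}
  \item \textbf{One estimate in place of three lemmas.}
  Lemma~\ref{lem:accumulated} uses only the Cauchy--Schwarz inequality and
  the variance of a sample mean. It removes the need for the upper-tail
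  bound, the Chernoff bound on observation counts and the two-phase
  selection bound of~\cite{sz}.

  \item \textbf{The full theorem.} Theorem~\ref{thm:main} concerns the same
  algorithm under the same hypotheses, and implies the original bound with
  its stated constants. The proof uses no result of~\cite{sz} without
  proving it, and the only tail inequality it quotes is Hoeffding's.
\end{itemize}

\section{Problem Formulation}
\label{sec:problem}

The model and most of the notation are those of~\cite{sz}.

\begin{definition}[\srp{} Environment]
An instance consists of a finite directed graph $G=(V,E)$, distinct nodes
$v_s,v_g\in V$, and a success probability $p_e$ for each $e\in E$. Only
the probabilities are hidden from the agent. The set $\Psi$ of simple
directed paths from $v_s$ to $v_g$ is assumed nonempty, and $L_{\max}$ is
the largest number of edges on such a path.
\end{definition}

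\noindent\textbf{Feedback.}
In episode $t$ the agent picks $\pi_t\in\Psi$ and attempts its edges in
order, stopping at the first failure or at the goal. An attempt of $e$
succeeds with probability $p_e$, independently of everything before it.
The agent sees the outcomes of exactly the edges it attempted.

\begin{assumption}[Non-degenerate edge reliability]
\label{assum}
Every $p_e$ lies in $[p_{\min},1)$, where $p_{\min}>0$ is given to the agent.
\end{assumption}

\noindent\textbf{Objective.}
Put $P(\pi)=\prod_{e\in\pi}p_e$, $p^*=\max_{\pi\in\Psi}P(\pi)$ and
$\Delta(\pi)=p^*-P(\pi)\in[0,1]$. Let $\Psi^*$ be the set of paths with
$\Delta(\pi)=0$. The expected regret after $T$ episodes is
\[
  R(T)=\E\sum_{t=1}^T\Delta(\pi_t).
\]

\section{Related Work}
\label{sec:related}

\paragraph{Combinatorial cascading bandits.}
\srp{} belongs to the combinatorial cascading bandits of Kveton et
al.~\cite{kveton}, whose regret bound is a sum over edges. The path-level
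bound and the quantity $C(\pi)$ are due to Sharon and Zhang~\cite{sz}, and
theirs is the only earlier proof of that bound that we know. We keep two of
its steps: the standard optimism estimate for UCB~\cite{auer}, and their
suffix-weighted telescoping inequality. These are
Lemmas~\ref{lem:optimism} and~\ref{lem:telescope} below.

\paragraph{Probabilistically triggered arms.}
Wang and Chen~\cite{wangchen} treat cascade feedback within a general model
of triggered arms. They group triggering probabilities dyadically and
apply a Chernoff bound in each group. Liu et al.~\cite{liu} avoid this by
exchanging a triggering probability for the indicator of an observation
inside an expectation, which they call \emph{triggering probability
equivalence}. Equation~\eqref{eq:thinning} is an instance of their idea.
The bounds in these papers are not expressed through suffix reliabilities,
and we do not invoke them.

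\paragraph{Self-bounding arguments.}
It is a familiar device to bound a quantity by a multiple of its own square
root and then solve. In optimistic reinforcement learning it is used to
count suboptimal episodes on a good event~\cite{jaksch,he,km}, usually with
the estimate $\sum_{n\le k}n^{-1/2}\le2\sqrt{k}$ that we also use. In
expectation, it underlies the analyses of Wei and Luo~\cite{weiluo} and
Zimmert and Seldin~\cite{zs}. Our contribution is to combine it, one path
at a time, with the exchange of~\cite{liu} and a second-moment bound on the
sampling error. The last ingredient keeps the leading constant below that
of~\cite{sz}.

\section{The \pathucb{} Algorithm}
\label{sec:algorithm}

Let $N_e(t)$ count the attempts of $e$ in episodes $1,\dots,t-1$, and let
$\bar p_e(t)$ be the fraction that succeeded. Since paths are simple,
$N_e(t)\le t-1$. For a parameter $\rho\ge2$, \pathucb{}~\cite{sz} sets
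$\hat p_e(t)=1$ if $N_e(t)=0$, and otherwise
\[
  \hat p_e(t)=\mathrm{clip}\Bigl(\bar p_e(t)+\sqrt{\rho\ln t/N_e(t)}\Bigr),
  \qquad \mathrm{clip}(x)=\min\{1,\max\{p_{\min},x\}\}.
\]
It runs Dijkstra's algorithm with weights $-\log\hat p_e(t)$, and so plays
\begin{equation}
  \pi_t\in\operatorname*{arg\,max}_{\pi\in\Psi}\ \prod_{e\in\pi}\hat p_e(t).
  \label{eq:selection}
\end{equation}
Ties may be broken by any rule that uses the past and independent randomness.

\section{Theoretical Analysis}
\label{sec:theory}

\begin{definition}[Path Complexity~\cite{sz}]
For $\pi=(e_1,\dots,e_L)$ and $1\le i\le L$, the \emph{prefix reliability},
\emph{suffix reliability} and \emph{path complexity} are
\[
  Q_i(\pi)=\prod_{j<i}p_{e_j},\qquad
  S_i(\pi)=\prod_{j>i}p_{e_j},\qquad
  C(\pi)=\sum_{i=1}^L\frac{S_i(\pi)}{\sqrt{Q_i(\pi)}}.
\]
Empty products equal $1$. In $Q_L(\pi)$, the index $L$ always means the
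length of $\pi$.
\end{definition}

The bound to be proved \cite[Theorem~5]{sz} is that, under
Assumption~\ref{assum} and for $\rho\ge2$,
\begin{equation}
  R(T)\le
  \sum_{\pi\notin\Psi^*}\frac{8\rho\,C(\pi)^2\ln T}{\Delta(\pi)}
  +\sum_{\pi\notin\Psi^*}\frac{24\ln T}{Q_L(\pi)}
  +O\Bigl(|E|+\frac{|\Psi|\,L_{\max}}{T}\Bigr).
  \label{eq:original}
\end{equation}
These two hypotheses are in force throughout the section.

\subsection{Path-Dependent Regret Bound}
\label{sec:proof}

\begin{definition}[Overestimation and Optimism]
Write $\delta_e(t)=\hat p_e(t)-p_e$, and let $\mathcal O_t$ be the event
that $\delta_e(t)\ge0$ for every $e\in E$.
\end{definition}

\noindent\textbf{Estimation Properties.}
As usual \cite[Section~4.6]{ls}, we generate the process from independent
variables $Y_{e,n}\sim\mathrm{Bernoulli}(p_e)$, with the $n$-th attempt of
$e$ returning $Y_{e,n}$. The sampling error and the bonus after $n\ge1$
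attempts are
\[
  \eps_{e,n}=\frac1n\sum_{k=1}^nY_{e,k}-p_e,
  \qquad b_t(n)=\sqrt{\frac{\rho\ln t}{n}}.
\]
Set $\eps_{e,0}=1-p_e$ and $b_t(0)=0$. Then
$\hat p_e(t)=\mathrm{clip}(p_e+\eps_{e,n}+b_t(n))$ with $n=N_e(t)$, whether
or not $e$ has been attempted. Since $p_e\in[p_{\min},1]$, clipping can only
move a number toward $p_e$, and never past it. Hence
\begin{equation}
  \delta_e(t)\ \text{ lies between }\ 0\ \text{ and }\ \eps_{e,n}+b_t(n),
  \qquad n=N_e(t).
  \label{eq:between}
\end{equation}

\begin{lemma}[Optimism]
\label{lem:optimism}
$\sum_{t\ge1}\Pr(\mathcal O_t^c)\le|E|$.
\end{lemma}
\begin{proof}
If $\delta_e(t)<0$, then by~\eqref{eq:between} we have
$\eps_{e,n}<-b_t(n)$ for some $1\le n\le t-1$. Hoeffding's
inequality~\cite{hoeffding} states that
$\Pr(\eps_{e,n}\le-x)\le\exp(-2nx^2)$ for $x>0$. So each pair $(e,n)$
contributes probability at most $t^{-2\rho}\le t^{-4}$, and the total is at
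most $|E|\sum_{t\ge2}t^{-3}\le|E|$.
\end{proof}

\begin{lemma}[Weighted Overestimation {\cite[Lemma~3]{sz}}]
\label{lem:telescope}
If $\mathcal O_t$ holds and $\pi_t=\pi=(e_1,\dots,e_L)$, then
$\Delta(\pi)\le\sum_{i=1}^LS_i(\pi)\,\delta_{e_i}(t)$.
\end{lemma}
\begin{proof}
On $\mathcal O_t$ the estimates along an optimal path have product at least
$p^*$, and by~\eqref{eq:selection} so do those along $\pi$. Changing one
factor at a time gives
\[
  \Delta(\pi)\le\prod_{i}\hat p_{e_i}(t)-\prod_{i}p_{e_i}
  =\sum_{i=1}^L\Bigl(\prod_{j<i}\hat p_{e_j}(t)\Bigr)\delta_{e_i}(t)\,S_i(\pi).
\]
Now use $\hat p_{e_j}(t)\le1$ and $\delta_{e_i}(t)\ge0$.
\end{proof}

\noindent\textbf{Accumulated Overestimation.}
The next lemma is the main step. It rests on the fact that an edge is never
attempted twice at the same value of its counter. The set $B$ may depend on
the outcomes in any way.

\begin{lemma}[Accumulated Overestimation]
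\label{lem:accumulated}
Let $T\ge6$ and $e\in E$. Let $B\subseteq\{1,\dots,T\}$ be a random set of
episodes, in each of which $e$ is attempted. Then
\[
  \E\sum_{t\in B}\delta_e(t)\le\kappa\sqrt{\E|B|\,\ln T},
  \qquad\text{where }\kappa=1+2\sqrt\rho .
\]
\end{lemma}
\begin{proof}
The numbers $N_e(t)$ for $t\in B$ are distinct elements of
$\{0,\dots,T-1\}$. Put $Z=\sum_{n=0}^{T-1}\eps_{e,n}^2$.
By~\eqref{eq:between} and Cauchy--Schwarz,
\[
  \sum_{t\in B}\delta_e(t)
  \le\sum_{t\in B}|\eps_{e,N_e(t)}|+\sum_{n=1}^{|B|}\sqrt{\frac{\rho\ln T}{n}}
  \le\sqrt{|B|\,Z}+2\sqrt{\rho\,|B|\ln T}.
\]
A mean of $n$ independent Bernoulli variables has variance at most
$1/(4n)$. Therefore $\E Z\le1+(1+\ln T)/4\le\ln T$, because $\ln 6>5/3$.
Take expectations in the display, using
$\E\sqrt{|B|\,Z}\le\sqrt{\E|B|\,\E Z}$ and $\E\sqrt{|B|}\le\sqrt{\E|B|}$.
\end{proof}

\begin{theorem}[Path-Dependent Regret of \pathucb{}]
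\label{thm:main}
Under Assumption~\ref{assum}, for every $\rho\ge2$ and $T\ge1$,
\begin{equation}
  R(T)\le
  \sum_{\pi\notin\Psi^*}\frac{(1+2\sqrt\rho)^2\,C(\pi)^2\ln T}{\Delta(\pi)}
  +5|E|.
  \label{eq:main}
\end{equation}
In particular~\eqref{eq:original} holds, since
$(1+2\sqrt\rho)^2\le(2+1/\sqrt2)^2\rho<8\rho$.
\end{theorem}
\begin{proof}
As $R(T)\le T$, we may assume $T\ge6$. Fix
$\pi=(e_1,\dots,e_L)\notin\Psi^*$, abbreviate $Q_i=Q_i(\pi)$ and
$S_i=S_i(\pi)$, and define
\[
  A=\{t\le T:\pi_t=\pi\text{ and }\mathcal O_t\text{ holds}\},\qquad
  B_i=\{t\in A:e_i\text{ is attempted in episode }t\}.
\]
Let $m_\pi=\E|A|$. Condition on the first $t-1$ episodes and on $\pi_t$.
This determines $\delta_{e_i}(t)$ and whether $t\in A$. If $t\in A$, then
$t\in B_i$ exactly when $e_1,\dots,e_{i-1}$ all succeed in episode $t$,
which has conditional probability $Q_i$. Summing over $t$ gives
\begin{equation}
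  \E|B_i|=Q_i\,m_\pi,\qquad
  \E\sum_{t\in B_i}\delta_{e_i}(t)=Q_i\;\E\sum_{t\in A}\delta_{e_i}(t).
  \label{eq:thinning}
\end{equation}
Sum Lemma~\ref{lem:telescope} over $t\in A$, take expectations, and
apply~\eqref{eq:thinning} and Lemma~\ref{lem:accumulated}:
\begin{equation}
  \Delta(\pi)\,m_\pi
  \le\sum_{i=1}^L\frac{S_i}{Q_i}\;\E\sum_{t\in B_i}\delta_{e_i}(t)
  \le\sum_{i=1}^L\frac{S_i}{Q_i}\,\kappa\sqrt{Q_i\,m_\pi\ln T}
  =\kappa\,C(\pi)\sqrt{m_\pi\ln T}.
  \label{eq:selfbound}
\end{equation}
Hence $\Delta(\pi)\,m_\pi\le\kappa^2C(\pi)^2\ln T/\Delta(\pi)$. An episode
in which optimism fails costs at most $1$, so
\[
  R(T)\le\sum_{\pi\notin\Psi^*}\Delta(\pi)\,m_\pi
  +\sum_{t=1}^T\Pr(\mathcal O_t^c),
\]
and Lemma~\ref{lem:optimism} bounds the last sum by $|E|$.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

\textbf{Comparison with the original proof.}
The table shows what becomes of each step of~\cite{sz}.

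\begin{center}
\begin{tabular}{ll}
\toprule
Step in~\cite{sz} & In this note\\
\midrule
Lower tail and optimism (Lemmas 6, 7) & kept (Lemma~\ref{lem:optimism})\\
Telescoping (Lemma 3) & kept (Lemma~\ref{lem:telescope})\\
Upper tail of each estimate (Lemmas 6, 8) & a variance (Lemma~\ref{lem:accumulated})\\
Chernoff bound on observation counts (Lemma 9) & the identity~\eqref{eq:thinning}\\
Warm-up and saturation phases (Lemma 4) & not needed\\
Joint good event over episodes, paths and positions & not needed\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The warm-up sum and the term $|\Psi|L_{\max}/T$ in~\eqref{eq:original} both
come from the Chernoff bound, which is why neither appears
in~\eqref{eq:main}. The variance estimate matters for the constant:
inserting the upper-tail bound $\delta_e(t)\le2b_t(N_e(t))$ of~\cite{sz}
into our summation would give $16\rho$ where~\eqref{eq:original} has
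$8\rho$. Display~\eqref{eq:selfbound} also explains the form of $C(\pi)$.
Each observation of $e_i$ stands for $1/Q_i$ selections of $\pi$, while the
error accumulated over those observations scales as $\sqrt{Q_i}$.

\medskip\noindent
\textbf{Warm-up cost.}
Sharon and Zhang raise the problem of removing the factor $1/Q_L(\pi)$ in
their warm-up term, which can be exponential in $L$.
Theorem~\ref{thm:main} has no such term. This alone gains only a constant
factor, because $C(\pi)^2\ge1/Q_L(\pi)$. The same proof can, however,
remove the dependence altogether. Telescoping in the opposite order, as
in~\cite{wangchen}, gives under the hypotheses of Lemma~\ref{lem:telescope}
\[
  \Delta(\pi)\le\sum_{i=1}^LQ_i(\pi)\,\delta_{e_i}(t)\prod_{j>i}\hat p_{e_j}(t)
  \le\sum_{i=1}^LQ_i(\pi)\,\delta_{e_i}(t).
\]
The two inequalities in~\eqref{eq:selfbound} therefore also hold with $Q_i$
in place of $S_i$. So~\eqref{eq:main} remains true when each $C(\pi)$ is
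replaced by $\min\{C(\pi),\sum_i\sqrt{Q_i(\pi)}\}$, which is at most the
length of $\pi$. For edge-level bounds, the corresponding exponential
factor was already removed in~\cite{wangchen}.

\section{Conclusion}
\label{sec:conclusion}

The path-level bound for \pathucb{} follows from optimism, a telescoping
product and one second-moment estimate. Cascade feedback enters only
through the identity~\eqref{eq:thinning}, so the proof never needs to know
how often an edge has actually been observed. The argument bounds expected
regret, as the original theorem does. It relies on optimism, and we make no
claim about the Thompson Sampling variant studied in~\cite{sz}.

\end{document}
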